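# Last-Exit Conjecturing: Near-Optimal Self-Play at Every Training Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-play theorem proving, a conjecturer writes the problems on which a prover is trained. Chen and Li [CL26] model theorems as the vertices of a graph. They show that the number of provable theorems grows exponentially if the conjecturer's random walk has isoperimetric constant $\kappa$ and the training error satisfies $\epsilon<1/(2\kappa^2)$. Their exponent is at most of order $1/\kappa^2$ per round. Jiang [Jia26] later obtained exponential growth at errors of order $1/\kappa$ on one family of trees.

We give a conjecturer that works under the assumptions of Chen and Li for **every** $\epsilon<1$. After $t$ rounds the prover knows at least $\big(\frac{\kappa+1}{\kappa-1}\big)^{(1-\epsilon)t}/\mathrm{poly}(t)$ theorems, and the expected number of oracle calls is polynomial in $t$. No algorithm, whatever its cost, can guarantee an exponent larger by more than a factor $\kappa/(\kappa-1)$, and the gap vanishes as $\epsilon\to0$. The conjecturer proposes the last provable theorem on a random walk. Its analysis rests on a decay estimate for reversible Markov chains in which distance is replaced by a count of last exits.

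## 1 Introduction

Language models that write formal proofs can be trained on problems of their own making. In STP [DM25] and Minimo [PBHG24], a conjecturer proposes statements, a prover attempts them, and the verified proofs become the next training set. It is natural to ask how quickly this loop can enlarge the set of provable theorems, and how accurate each training step has to be.

Chen and Li [CL26] made these questions precise. In their framework, two theorems are adjacent only if every prover has similar success rates on them. Training produces a prover that knows a $1-\epsilon$ fraction of its training distribution. Their conjecturer takes one random-walk step per round and discards proposals that are too hard. Their main result (Theorem 4.2 there) says that, when the walk has isoperimetric constant $\kappa$, the prover of round $t$ knows at least a constant times
$$
\Big(\frac{1-\epsilon}{1-1/(2\kappa^2)}\Big)^{2t} \tag{1.1}
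$$
theorems. This bound grows only for $\epsilon<1/(2\kappa^2)$. Moreover, one training example in round $t$ may cost $(1-\epsilon)^{-t}$ draws from the initial data.

Jiang [Jia26] showed that the restriction on $\epsilon$ is real. On subdivided regular trees, a broad class of memoryless local conjecturers can be stalled at error $O(1/\kappa^2)$. On those trees a non-backtracking walk gives exponential growth up to error $\Theta(1/\kappa)$.

We remove the restriction on $\epsilon$ on every graph covered by [CL26]. We also multiply the exponent in (1.1) by at least $\kappa$, reduce the sampling overhead to a polynomial, and prove a nearly matching upper bound. Our conjecturer adapts to the provers trained so far, a direction that Chen and Li left open.

### 1.1 Technical Overview

**The Last-Exit Conjecturer.** Let $R_t$ be the set of theorems that some earlier prover solves with reasonable probability. To produce a training example, we run the walk for $(t+1)^2$ steps and take its *last* vertex in $R_t$. If the next prover learns this theorem, all its neighbors enter $R_{t+1}$, so the last exit moves forward along the trajectory. If the prover does not learn it, the trajectory waits. We reject a trajectory only if it falls behind a schedule of $1-\epsilon$ advances per round.

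**Theorem 1.1** (Theorem 4.1, Informal). *Under the assumptions of [CL26], for every $\epsilon\in(0,1)$, the prover of round $t$ knows at least $g^{(1-\epsilon)t}/\mathrm{poly}(t)$ theorems, where $g=\frac{\kappa+1}{\kappa-1}$. One training example costs at most $1+\epsilon t$ draws from the initial data in expectation.*

**Counting Exits in Place of Distance.** If the sets $R_t$ were balls, classical estimates for the Green function would show that the last exit is spread over exponentially many vertices. However, the trainer controls these sets, and an advance need not increase the distance from the start. Theorem A.4 shows that advances nevertheless cause decay at the same sharp rate as distance does. The reason is that the contributions of different rounds are orthogonal for the Dirichlet form, and their energies can be charged to disjoint sets of edges.

**Optimality.** A weighted tree with a suitable trainer limits all algorithms at once.

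**Theorem 1.2** (Theorems 4.1 and 5.1, Informal). *The best exponent $r^*(\kappa,\epsilon)$ per round that can be guaranteed under these assumptions satisfies*
$$
\frac{2(1-\epsilon)}{\kappa}\le(1-\epsilon)\log g\le r^*(\kappa,\epsilon)\le\log\big(\epsilon+(1-\epsilon)g\big)\le\frac{2(1-\epsilon)}{\kappa-1}.
$$

The paper makes three contributions.

1. Theorem 4.1 gives exponential growth at every training error and at polynomial cost.
2. Theorem 5.1 shows that the exponent is asymptotically optimal, including its constant. Proposition 5.2 shows that the algorithm of [CL26] loses a factor of order $\kappa$ in the exponent, however it is analyzed.
3. Theorem 5.3 gives a guarantee without the isoperimetric assumption, and Proposition 5.4 replaces the success-rate oracle by a verifier.

## 2 Related Work

**Growth Guarantees for Self-Play.** The model and all five assumptions below are due to Chen and Li [CL26]. The closest later work is Jiang's [Jia26], whose main example is the 3-regular tree with each edge subdivided into $L$ edges. There $\kappa=4L-1$, and the non-backtracking conjecturer achieves growth $(2^{1/L}(1-\epsilon))^t$ for $\epsilon<1-2^{-1/L}$. With replay, Jiang also reaches $\epsilon<1/2$, with a stated growth guarantee that is linear in $t$. That guarantee extends to graphs without dead ends if the conjecturer is told which neighbors lie farther from the start.

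On Jiang's trees, Theorem 4.1 gives exponent at least $(1-\epsilon)/(2L)$ for all $\epsilon<1$. For $\epsilon\ll1/L$, Jiang's tree-specific exponent can exceed our general bound by a constant factor. Our conjecturer is neither memoryless nor of bounded range, so Jiang's impossibility theorem does not apply to it.

**Curricula and Boosting.** Aiming at barely provable statements is the design principle of STP [DM25]. Filtering examples by their record under earlier hypotheses goes back to boosting [Fre95]. Rajaraman et al. [RHD+26] analyze autocurricula that select prompts by the model's correctness, for a fixed target distribution.

**Decay Estimates for Markov Chains.** Theorem A.4 is modeled on the Combes–Thomas and Agmon estimates [CT73, KP21] and on the Carne–Varopoulos bound [Car85, Var85], which measure decay by a distance. Orthogonal decomposition of Dirichlet energy along nested sets is familiar from Hadamard's variational formula [HN12, HMP26]. Counting successive advances is reminiscent of ladder variables [Fel71, Chapter XII]. We also use Mohar's sharp form of Cheeger's inequality [Moh88].

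## 3 Preliminaries

**Notation.** Throughout, $G=(V,E)$ is a connected, locally finite, undirected graph. We write $N(x)$ for the neighbors of $x$ and $B(A,r)$ for the set of vertices within distance $r$ of $A$. Logarithms are natural, and $a_+=\max(a,0)$.

**Markov Chains on Graphs.** A *reversible conjecturer* is given by symmetric weights $w\ge0$ on $E$, with $\pi(x)=\sum_yw(x,y)>0$. Its transition matrix is $P[x,y]=w(x,y)/\pi(x)$. Put $\pi_{\max}=\sup_x\pi(x)$.

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\ell^2(\pi)$, on which $P$ is a self-adjoint contraction. For a measure $\nu$ on $V$, let
$$
\|\nu\|_*^2=\|\nu/\pi\|^2=\sum_x\nu(x)^2/\pi(x).
$$
Reversibility gives $(\nu P)/\pi=P(\nu/\pi)$, so $\|\nu P\|_*\le\|P\|\,\|\nu\|_*$.

## 4 Framework and the Last-Exit Algorithm

### 4.1 Primitive Assumptions

The vertices of $G$ are theorems. For a prover $f$ in a class $\mathcal F$, let $\operatorname{succ}(x,f)$ be the probability that $f$ outputs a proof of $x$ that the verifier accepts. Fix $p\in(0,1)$. The *knowledge set* of $f$ is
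$$
K^p(f)=\{x:\operatorname{succ}(x,f)\ge p\}.
$$
As in [CL26], the proof of $x$ is *known* if it is stored, or if we hold a prover with success rate $\Omega(1)$ on $x$.

**Assumption 1** (Cold Start). We can draw i.i.d. samples from a distribution $D_0$ on theorems with known proofs.

**Assumption 2** (Training). Let $D$ be a distribution on theorems with known proofs, and let $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$. Given
$$
n(\epsilon,\delta)=\Big\lceil \frac{\mathcal C(\mathcal F)\log(1/\delta)}{\epsilon^2(1-p)^2}\Big\rceil
$$
fresh samples from $D$, a trainer returns $f\in\mathcal F$ such that $D(K^p(f))\ge1-\epsilon$ with probability at least $1-\delta$, whatever happened in earlier calls. Here $\mathcal C(\mathcal F)$ is a constant. We call the training *successful* when this inequality holds.

**Assumption 3** (Continuity). If $x,y$ are adjacent and $f\in\mathcal F$, then $|\operatorname{succ}(x,f)-\operatorname{succ}(y,f)|\le p/2$.

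**Assumption 4** (Neighbor Access). An oracle returns $N(x)$, so that the conjecturer can sample from $P[x,\cdot]$.

**Assumption 5** (Isoperimetry). $V$ is infinite, and every finite $A\subset V$ satisfies $\pi(A)\le\kappa\sum_{x\in A,\,y\notin A}w(x,y)$.

Assumption 5 forces $\kappa>1$ (Lemma A.1). We write
$$
g=\frac{\kappa+1}{\kappa-1}.
$$
Like the algorithm analyzed in [CL26], ours queries $\operatorname{succ}(\cdot,f)$ for the provers trained so far. Section 5.3 removes this oracle.

### 4.2 Last-Exit Conjecturing Algorithm

**Conjecturer.** Given provers $f_0,f_1,\dots$, define
$$
K_s=K^p(f_s),\qquad R_s=\{x:\operatorname{succ}(x,f_r)\ge p/2\text{ for some }r<s\}.
$$
Thus $R_0=\emptyset$, and Assumption 3 gives
$$
R_s\cup B(K_s,1)\subset R_{s+1}. \tag{4.1}
$$

Let $X_0,X_1,\dots$ be the walk with transition matrix $P$ and $X_0\sim D_0$. Its *last exit* $Y_s$ and its *score* $S_s$ in round $s$ are given by
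$$
\sigma_s=\max\big(\{0\}\cup\{i\le(s+1)^2:X_i\in R_s\}\big),\qquad Y_s=X_{\sigma_s},\qquad S_s=\sum_{r<s}\mathbf 1\{Y_r\in K_r\}. \tag{4.2}
$$
The walk is *on schedule* in round $t$ on the event
$$
\Omega_t=\{S_s>(1-\epsilon)s-1\text{ for all }s\le t\}.
$$
The training distribution $D_t$ is the law of $Y_t$ conditioned on $\Omega_t$. It depends on the provers only through $f_0,\dots,f_{t-1}$, and for $t=0$ it is the cold start.

> **Algorithm 1: Prover-Conjecturer System**
>
> For $t=0,1,2,\dots$:
> 1. Draw $n(\epsilon,\delta)$ independent examples from $D_t$ using Algorithm 2.
> 2. Train $f_t$ on them using Assumption 2, and store it.

> **Algorithm 2: Last-Exit Sampler for $D_t$**
> 1. Draw $X_0\sim D_0$ and run the walk for $(t+1)^2$ steps.
> 2. Compute $Y_s$ and $S_s$ for all $s\le t$. If $\Omega_t$ fails, go back to step 1.
> 3. Return $Y_t$ with a proof. If $Y_t\in R_t$, sample the proof from a stored prover with success rate at least $p/2$. Otherwise $Y_t=X_0$, whose proof is known.

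The walk may pass through theorems that no prover can yet solve, but these never become training examples. Neither algorithm needs to know $\kappa$.

### 4.3 Expansion Guarantee for Algorithm 1

**Theorem 4.1** (Analysis of Algorithm 1). *Suppose Assumptions 1–5 hold, $\pi_{\max}<\infty$ and $\|D_0\|_*<\infty$. Fix any $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$. For every $t\ge0$, the following hold with probability at least $1-(t+1)\delta$.*

*(a) The prover $f_t$ satisfies*
$$
|K^p(f_t)|\ \ge\ \frac{(1-\epsilon)^2}{\pi_{\max}\|D_0\|_*^2}\cdot\frac{1}{64\kappa^4(t+1)^6}\cdot\Big(\frac{\kappa+1}{\kappa-1}\Big)^{(1-\epsilon)t-3}. \tag{4.3}
$$

*(b) Sampling from $D_t$ takes at most $1+\epsilon t$ trials in expectation. Each trial uses one draw from $D_0$, $(t+1)^2$ steps of the walk and $O((t+1)^3)$ success-rate queries. Obtaining the proof takes at most $2/p$ prover calls in expectation.*

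The proof is in Appendix A. A submartingale argument shows that $\Omega_t$ has probability at least $1/(1+\epsilon t)$. A walk that is on schedule has advanced about $(1-\epsilon)t$ times, so Theorem A.4 makes the law of its last exit exponentially small in $\|\cdot\|_*$. A set carrying a $1-\epsilon$ fraction of $D_t$ must therefore be exponentially large.

To compare with [CL26], note that the logarithm of the per-round factor in (1.1) is at most
$$
2/\kappa^2-2\epsilon\le2(1-\epsilon)/\kappa^2.
$$
Ours is $(1-\epsilon)\log g\ge2(1-\epsilon)/\kappa$. For example, treat $\pi_{\max}\|D_0\|_*^2$ as a constant and suppose the goal is $M$ theorems. With $\epsilon=1/2$, Theorem 4.1 needs $O(\kappa\log(\kappa M))$ rounds. The bound (1.1) needs order $\kappa^2\log M$ rounds, each with a training set larger by a factor of order $\kappa^4$.

Using failure probability $\delta/((t+1)(t+2))$ in round $t$ makes the conclusions hold for all $t$ at once, with probability at least $1-\delta$. Also, the proof uses Assumption 5 only through $\|P\|^2\le1-\kappa^{-2}$. Hence $\kappa$ may be replaced by the possibly smaller number $(1-\|P\|^2)^{-1/2}$.

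## 5 Optimality and Extensions

### 5.1 Upper Bounds

A *self-play algorithm* is any procedure that calls the trainer once per round and has no source of proofs besides the cold start and its trained provers. Thus each training theorem lies in the support of $D_0$ or has positive success rate under an earlier prover. The procedure may know the whole graph and use unlimited computation.

**Theorem 5.1** (Upper Bound for All Algorithms). *Fix $\kappa>1$ and $\eta\in(0,1]$. There are a bounded-degree weighted tree with $\pi_{\max}<\infty$, a one-point cold start, a prover class and a trainer that satisfy Assumptions 1–5 with $\mathcal C(\mathcal F)=1/\eta$ and have the following property. Every self-play algorithm that trains with error parameter $\epsilon$, on at most $n$ examples in each of the rounds $0,\dots,t$, satisfies*
$$
\mathbb E\,\Big|\bigcup_{s\le t}K^p(f_s)\Big|\le\big(1+3n(t+1)\big)\big(\epsilon'+(1-\epsilon')g\big)^{t+1},\qquad\epsilon'=(1-\eta)\epsilon.
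$$

Letting $\eta\to0$ gives the upper bound in Theorem 1.2. The same tree shows that the order $1/\kappa^2$ in (1.1) is a property of that algorithm, even when $\epsilon$ is very small.

**Proposition 5.2** (Upper Bound for the One-Step Conjecturer). *On this tree there is a trainer satisfying Assumption 2 with the following property. For every fixed $\epsilon\in(0,1)$, the algorithm of [CL26] has $|K^p(f_t)|\le g^{t/\kappa+o(t)}$, except with probability at most $(t+1)\delta$.*

Both results are proved in Appendix B.

### 5.2 Graphs Without Expansion

Algorithm 1 remains useful when $\|P\|=1$. In that case the one-step conjecturer can be stalled at every $\epsilon>0$ from a suitable cold start, provided its transition probabilities along edges are bounded below [Jia26].

**Theorem 5.3** (Growth Without Assumption 5). *Keep the hypotheses of Theorem 4.1 other than Assumption 5. With probability at least $1-(t+1)\delta$, part (b) of that theorem holds, and for every integer $1\le m\le t^2$,*
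$$
|K^p(f_t)|\ge\frac{(1-\epsilon)^2}{36\,\pi_{\max}(t+1)^8}\left(\|D_0P^m\|_*+\|D_0\|_*\exp\Big(-\frac{((1-\epsilon)t-2-\sqrt m)_+^2}{2m}\Big)\right)^{-2}.
$$
*In particular, suppose $\|D_0P^m\|_*\le Ce^{-cm^\beta}$ for all $m$, where $C,c>0$ and $\beta\in(0,1]$. Then $|K^p(f_t)|\ge\exp(c't^{2\beta/(1+\beta)})$ for large $t$, with $c'>0$ independent of $t$.*

For example, simple random walk on a Cayley graph of exponential growth satisfies $P^{2m}[o,o]\le Ce^{-cm^{1/3}}$ [HS93]. For the cold start at $o$ we have $\|D_0P^m\|_*^2=P^{2m}[o,o]/\pi(o)$. So on every such graph, amenable or not, the prover learns $\exp(\Omega(\sqrt t))$ theorems at any fixed $\epsilon<1$.

### 5.3 Using Only the Verifier

Write a prover as a function of a theorem and a random seed. After training $f_s$, draw $q$ independent seeds and store them. Let $\hat a_s(x)$ be the fraction of these seeds for which $f_s$ produces a verified proof of $x$. Run Algorithms 1 and 2 with
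$$
\hat K_s=\{x:\hat a_s(x)\ge7p/8\},\qquad\hat R_s=\{x:\hat a_r(x)>0\text{ for some }r<s\}
$$
in place of $K_s$ and $R_s$. A stored seed supplies the proof of any theorem in $\hat R_s$.

**Proposition 5.4** (No Success-Rate Oracle). *Under the hypotheses of Theorem 4.1, fix $T\ge1$ and a suitable $q=O\big(p^{-2}\log\frac{T}{\delta(1-\epsilon)}\big)$. With probability at least $1-(T+2)\delta$, for every $t\le T$, the size $|K^p(f_t)|$ is at least one quarter of the right side of (4.3), and the sampler takes at most $2(t+1)$ trials in expectation.*

Theorem 5.3 and Proposition 5.4 are proved in Appendix C.

## 6 Conclusion and Limitations

In the framework of Chen and Li, no training error below one prevents exponential growth. The best guaranteed exponent is $\frac{2(1-\epsilon)}{\kappa}(1+O(1/\kappa))$ for large $\kappa$, and an algorithm of polynomial cost attains this asymptotic value.

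For fixed $\kappa$ and $\epsilon$, a gap remains between $(1-\epsilon)\log g$ and $\log(\epsilon+(1-\epsilon)g)$. The upper bound uses a trainer that keeps state between calls, and we do not claim it for empirical risk minimization. Our sampler runs walks of quadratic length and takes proofs from earlier provers, although the guarantee concerns the single prover $f_t$. Finally, we rely on Assumption 3 as heavily as the earlier work does.

## References

- [Car85] T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.* 109, 1985.
- [CL26] T. Chen and Z. Li. A theoretical framework for self-play theorem proving algorithms. arXiv:2606.01861.
- [CT73] J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 1973.
- [DM25] K. Dong and T. Ma. STP: Self-play LLM theorem provers with iterative conjecturing and proving. arXiv:2502.00212.
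- [Fel71] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.
- [Fre95] Y. Freund. Boosting a weak learning algorithm by majority. *Inform. and Comput.* 121, 1995.
- [HMP26] H. Hedenmalm, P. Mozolyako and D. Panov. Discrete Gaussian free field via Hadamard's formula. arXiv:2603.14776.
- [HN12] H. Hedenmalm and P. J. Nieminen. The Gaussian free field and Hadamard's variational formula. arXiv:1201.0377.
- [HS93] W. Hebisch and L. Saloff-Coste. Gaussian estimates for Markov chains and random walks on groups. *Ann. Probab.* 21, 1993.
- [Jia26] Y. Jiang. Can self-play keep improving itself? One step of memory raises its error tolerance. arXiv:2611.40652.
- [KP21] M. Keller and F. Pogorzelski. Agmon estimates for Schrödinger operators on graphs. arXiv:2104.04737.
- [Mas90] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.
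- [Moh88] B. Mohar. Isoperimetric inequalities, growth, and the spectrum of graphs. *Linear Algebra Appl.* 103, 1988.
- [PBHG24] G. Poesia, D. Broman, N. Haber and N. Goodman. Learning formal mathematics from intrinsic motivation. *NeurIPS*, 2024.
- [RHD+26] N. Rajaraman, A. Huang, M. Dudík, R. Schapire, D. Foster and A. Krishnamurthy. Learning to reason with curriculum I: Provable benefits of autocurriculum. arXiv:2603.18325.
- [Var85] N. Th. Varopoulos. Long range estimates for Markov chains. *Bull. Sci. Math.* 109, 1985.

## A Proof of Theorem 4.1

### A.1 Preliminaries

**Lemma A.1** (Sharp Cheeger Inequality; cf. [Moh88]). *Assumption 5 implies $\|P\|^2\le1-\kappa^{-2}$. In particular, $\kappa>1$.*

*Proof.* Let $u\ge0$ be finitely supported. Apply Assumption 5 to the level sets of $u^2$, integrate, and use Cauchy–Schwarz:
$$
\|u\|^2\le\frac\kappa2\sum_{x,y}w(x,y)\,|u(x)^2-u(y)^2|\le\kappa\sqrt{\big(\|u\|^2-\langle u,Pu\rangle\big)\big(\|u\|^2+\langle u,Pu\rangle\big)}.
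$$
Hence $\langle u,Pu\rangle^2\le(1-\kappa^{-2})\|u\|^4$. For signed $u$ we have $|\langle u,Pu\rangle|\le\langle|u|,P|u|\rangle$. Density and self-adjointness give the norm bound, and $P\ne0$ gives $\kappa>1$. ∎

**Lemma A.2** (as in [CL26]). *For every measure $\nu$ and every $A\subset V$, we have $\nu(A)^2\le\pi_{\max}|A|\,\|\nu\|_*^2$.*

*Proof.* By Cauchy–Schwarz, $\nu(A)^2\le\pi(A)\|\nu\|_*^2$. ∎

**Definition A.3** (Exit Count). A sequence $(R_s,K_s)_{s\ge0}$ of pairs of subsets of $V$, possibly infinite, is *nested* if it satisfies (4.1). For a path $\gamma=(x_0,\dots,x_i)$, set $I_s(\gamma)=1$ if all of the following hold:

- $\gamma$ meets $R_s$;
- $x_i\notin R_s$;
- the last vertex of $\gamma$ in $R_s$ belongs to $K_s$.

Otherwise set $I_s(\gamma)=0$. The *exit count* is $J_t(\gamma)=\sum_{s<t}I_s(\gamma)$.

In Sections A.2 and A.3, we fix an arbitrary nested sequence and define $\sigma_s,Y_s,S_s$ from it by (4.2). Probabilities refer to the walk alone.

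### A.2 Key Theorem

**Theorem A.4** (Decay in the Exit Count). *Let $\alpha\ge0$ and $z\in(0,1]$ satisfy $z\|P\|\cosh\alpha<1$. Start the walk from a distribution $\nu$ with $\|\nu\|_*<\infty$, and put*
$$
F_t(y)=\sum_{i\ge0}z^i\,\mathbb E_\nu\big[e^{\alpha J_t(X_0,\dots,X_i)}\mathbf 1\{X_i=y\}\big].
$$
*Then, for every $t$,*
$$
\|F_t\|_*\le\frac{2\|\nu\|_*}{1-z\|P\|\cosh\alpha}.
$$

*Proof.* Write $Q=zP$, $\lambda=e^\alpha$, $b=\nu/\pi$ and $u_s=F_s/\pi$. By reversibility, $u_0=\sum_iQ^ib=(I-Q)^{-1}b$. Since $0\le u_s\le u_{s+1}\le\lambda^{s+1}u_0$, every $u_s$ lies in $\ell^2(\pi)$. Put $u=u_t$. We use the positive symmetric form
$$
\mathcal E(v,v')=\langle v,(I-Q)v'\rangle,\qquad\mathcal E(v)=\mathcal E(v,v).
$$

**Step 1: an equation for the increments.** Give a path $\gamma=(x_0,\dots,x_i)$ the weight $W(\gamma)=\nu(x_0)\prod_{l<i}Q[x_l,x_{l+1}]$. Then $u_{s+1}-u_s=(\lambda-1)h_s$, where
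$$
h_s(y)=\frac1{\pi(y)}\sum_{\gamma\text{ ending at }y}W(\gamma)\,\lambda^{J_s(\gamma)}I_s(\gamma).
$$
Note that $0\le h_s\le u_s$ and that $h_s=0$ on $R_s$.

Let $y\notin R_s$. The path of length zero contributes nothing to $h_s(y)$. Any other path $\gamma$ of positive weight ending at $y$ extends a path $\gamma'$ ending at a neighbor $x$ of $y$. For every $r\le s$ we have $y\notin R_r$, and so
$$
I_r(\gamma)=I_r(\gamma')+\mathbf 1\{x\in K_r\cap R_r\}.
$$
For $r<s$ the indicator vanishes, because $x\in K_r$ would imply $y\in R_{r+1}\subset R_s$. Hence $J_s(\gamma)=J_s(\gamma')$.

Put $\varphi_s=u_s\mathbf 1_{K_s\cap R_s}$. Summing over $\gamma'$ and using $\pi(x)Q[x,y]=\pi(y)Q[y,x]$ gives $h_s(y)=Q(h_s+\varphi_s)(y)$. That is,
$$
(I-Q)h_s=Q\varphi_s\quad\text{on }V\setminus R_s. \tag{A.1}
$$

**Step 2: orthogonality.** By (4.1), $Q\varphi_s$ vanishes outside $R_{s+1}$. By (A.1), so does $(I-Q)h_s$. For $r>s$, the function $h_r$ vanishes on $R_r\supset R_{s+1}$. Therefore $\mathcal E(h_r,h_s)=0$, and
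$$
\mathcal E(u-u_0)=(\lambda-1)^2\sum_{s<t}\mathcal E(h_s). \tag{A.2}
$$

**Step 3: charging the energy to edges.** For $s<t$ we have $\varphi_s\le u$ and
$$
\lambda h_s\le u_s+(\lambda-1)h_s=u_{s+1}\le u.
$$
Since $h_s$ vanishes on $R_s$, equation (A.1) gives
$$
\mathcal E(h_s)=\langle h_s,Q\varphi_s\rangle\le\frac z\lambda\sum_{x\in R_s}\ \sum_{y\in R_{s+1}\setminus R_s}w(x,y)\,u(x)u(y).
$$
An ordered pair $(x,y)$ appears for at most one $s$. If it appears, then $y$ enters the sets $R_s$ strictly later than $x$, so $(y,x)$ never appears. Hence $\sum_{s<t}\mathcal E(h_s)\le\langle u,Qu\rangle/(2\lambda)$. As $(\lambda-1)^2/(2\lambda)=\cosh\alpha-1$, equation (A.2) yields
$$
\mathcal E(u-u_0)\le(\cosh\alpha-1)\langle u,Qu\rangle. \tag{A.3}
$$

**Step 4: conclusion.** Since $(I-Q)u_0=b$ and $\mathcal E(u_0)\ge0$,
$$
\mathcal E(u-u_0)\ge\|u\|^2-\langle u,Qu\rangle-2\langle u,b\rangle.
$$
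Together with (A.3), this gives
$$
(1-z\|P\|\cosh\alpha)\|u\|^2\le\|u\|^2-\cosh\alpha\,\langle u,Qu\rangle\le2\|u\|\,\|b\|.
$$
The theorem follows because $\|u\|=\|F_t\|_*$ and $\|b\|=\|\nu\|_*$. ∎

### A.3 From Scores to Exit Counts

Round $s$ inspects only $(s+1)^2$ steps, so the score can exceed the exit count. The next lemma shows that a loss of $j$ rounds comes with $j^2$ initial steps of the walk.

**Lemma A.5** (Truncation). *For every trajectory and every $t$, there is $j\in\{0,\dots,t\}$ such that $j^2\le\sigma_t$ and*
$$
J_t(X_{j^2},\dots,X_{\sigma_t})\ge S_t-j-1.
$$

*Proof.* The times $\sigma_s$ are nondecreasing in $s$. Let $j$ be the largest index in $\{1,\dots,t\}$ such that the walk visits $R_{j-1}$ at some time in $[j^2,\sigma_t]$. If there is none, let $j=0$.

At least $S_t-j$ indices $s\in[j,t)$ have $Y_s\in K_s$. At most one of them has $Y_s\notin R_s$. Indeed, in that case $X_0=Y_s\in K_s\subset R_{s+1}$, so $Y_r\in R_r$ for all $r>s$.

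It remains to show that each $s\in[j,t)$ with $Y_s\in K_s\cap R_s$ contributes to the exit count.

- By maximality of $j$, the walk does not visit $R_s$ at any time in $[(s+1)^2,\sigma_t]$. So $\sigma_s<(s+1)^2$, and $\sigma_s$ is the last visit to $R_s$ in $[0,\sigma_t]$.
- By (4.1), $X_{\sigma_s+1}\in R_{s+1}\subset R_t$. Hence $\sigma_t>\sigma_s$, and so $X_{\sigma_t}\notin R_s$.
- We have $\sigma_s\ge j^2$. This is trivial for $j=0$. For $j\ge1$, the walk visits $R_{j-1}\subset R_s$ during $[j^2,\sigma_t]$.

Thus $I_s(X_{j^2},\dots,X_{\sigma_t})=1$. ∎

Define the measure
$$
\nu_t(y)=\mathbb P\big(S_t>(1-\epsilon)t-1,\ Y_t=y\big).
$$

**Lemma A.6** (High Scores Are Spread Out). *Under Assumption 5,*
$$
\|\nu_t\|_*\le8\kappa^2(t+1)^2\,g^{-((1-\epsilon)t-3)/2}\,\|D_0\|_*.
$$

*Proof.* Let $\rho=\sqrt{1-\kappa^{-2}}$ and $\theta=\frac12\log g$. Then $\rho\cosh\theta=1$, and $\|P\|\le\rho$ by Lemma A.1. Put $\alpha=\theta t/(t+1)$ and $k=(1-\epsilon)t-2$. Convexity of $\cosh$ gives
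$$
1-\rho\cosh\alpha\ge\frac{1-\rho}{t+1}\ge\frac1{2\kappa^2(t+1)}.
$$
Let $F^{(j)}$ be the measure $F_t$ of Theorem A.4 with $z=1$ and initial law $D_0P^{j^2}$. Then
$$
\|F^{(j)}\|_*\le4\kappa^2(t+1)\rho^{j^2}\|D_0\|_*.
$$
Apply Lemma A.5, a union bound over $j$ and $\sigma_t$, and the Markov property at the fixed times $j^2$:
$$
\nu_t(y)\le\sum_{j=0}^t\sum_{i\ge0}\mathbb P\big(J_t(X_{j^2},\dots,X_{j^2+i})\ge k-j,\ X_{j^2+i}=y\big)\le\sum_{j=0}^te^{-\alpha(k-j)}F^{(j)}(y).
$$

For integers $j\ge0$, integrating $j\tanh(jx)\le j^2\tanh x$ over $[0,\theta]$ gives $\cosh(j\theta)\le(\cosh\theta)^{j^2}$. Hence
$$
e^{\alpha j}\rho^{j^2}\le2\cosh(j\theta)\rho^{j^2}\le2.
$$
It follows that $\|\nu_t\|_*\le8\kappa^2(t+1)^2e^{-\alpha k}\|D_0\|_*$. Finally, $\alpha\le\theta$ and $(\theta-\alpha)t\le\theta$, so $\alpha k\ge\theta((1-\epsilon)t-3)$. ∎

**Lemma A.7** (The Schedule Keeps Enough Trajectories). *Let $\zeta\ge0$, and suppose that*
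$$
\mathbb P(\Omega_s,\ Y_s\in K_s)\ge(1-\epsilon)\mathbb P(\Omega_s)-\zeta\qquad\text{for all }s<t.
$$
*Then $\mathbb P(\Omega_t)\ge(1-t\zeta)/(1+\epsilon t)$. This lemma does not require (4.1).*

*Proof.* Put $M_s=S_s-(1-\epsilon)s+1$. On $\Omega_s\setminus\Omega_{s+1}$ we have $M_{s+1}\le0$. Therefore
$$
\begin{aligned}
\mathbb E[M_{s+1}\mathbf 1_{\Omega_{s+1}}]&\ge\mathbb E[M_{s+1}\mathbf 1_{\Omega_s}]\\
&=\mathbb E[M_s\mathbf 1_{\Omega_s}]+\mathbb P(\Omega_s,\ Y_s\in K_s)-(1-\epsilon)\mathbb P(\Omega_s)\\
&\ge\mathbb E[M_s\mathbf 1_{\Omega_s}]-\zeta.
\end{aligned}
$$
Since $M_0=1$ and $\Omega_0$ always holds, $\mathbb E[M_t\mathbf 1_{\Omega_t}]\ge1-t\zeta$. Now use $M_t\le1+\epsilon t$. ∎

### A.4 Proof of Theorem 4.1

Condition on the history before round $s$, and suppose all earlier trainings were successful. The sampler uses fresh walks, independent of this history. Success in round $r$ means $\mathbb P(Y_r\in K_r\mid\Omega_r)\ge1-\epsilon$. So Lemma A.7 with $\zeta=0$ gives
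$$
\mathbb P(\Omega_s)\ge\frac1{1+\epsilon s}. \tag{A.4}
$$
Thus $D_s$ is well defined. It is supported on $R_s\cup\operatorname{supp}D_0$, where proofs are known. By Assumption 2, round $s$ succeeds with conditional probability at least $1-\delta$.

Consequently, rounds $0,\dots,t$ all succeed with probability at least $1-(t+1)\delta$. Fix provers for which this happens. Part (b) follows from (A.4) and the description of Algorithm 2. For part (a),
$$
\nu_t(K_t)\ge\mathbb P(\Omega_t)\,D_t(K_t)\ge\frac{1-\epsilon}{t+1}.
$$
Lemma A.2 then gives
$$
|K_t|\ge\frac{(1-\epsilon)^2}{\pi_{\max}(t+1)^2\|\nu_t\|_*^2}. \tag{A.5}
$$
Substituting Lemma A.6 proves (4.3). ∎

## B Proofs of the Upper Bounds

**The Tree.** Let $\ell_k=2^{\lfloor k\log_2g\rfloor}$. Take a tree with root $o$ in which each vertex of depth $k$ has $\ell_{k+1}/\ell_k$ children. This ratio is a positive integer less than $2g$.

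For $x$ of depth $k$, put $c(x)=g^k/\ell_k\in[1,2)$. If $x\neq o$, give the edge from $x$ to its parent weight $c(x)$. The edges from any $x$ to its children then have total weight $g\,c(x)$. Thus $\pi(o)=g$, and $\pi(x)=(1+g)c(x)$ for $x\ne o$.

At each vertex $x$, the weight towards the children minus the weight towards the parent is at least $\frac{g-1}{g+1}\pi(x)=\pi(x)/\kappa$. When we sum over a finite set $A$, the edges inside $A$ cancel. What remains is at most the total weight of the edges leaving $A$, which proves Assumption 5.

**The Provers.** For a finite subtree $A$ containing $o$, let $\partial^+A=B(A,1)\setminus A$. The children of the vertices of $A$ form the set $(A\setminus\{o\})\cup\partial^+A$. Writing $c(A)=\sum_{x\in A}c(x)$, we obtain
$$
c(\partial^+A)=(g-1)c(A)+1. \tag{B.1}
$$
Let $f_A$ have success rate $p$ on $A$, $p/2$ on $\partial^+A$, and $0$ elsewhere. These provers satisfy Assumption 3, and $K^p(f_A)=A$. The cold start is the point mass at $o$.

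### B.1 Proof of Theorem 5.1

The trainer keeps a subtree, initially $A_{-1}=\{o\}$. In round $t$ it forms $A_t$ from $A_{t-1}$ by adding every sampled theorem. It also adds each vertex of $\partial^+A_{t-1}$ independently with probability $1-\epsilon'$. It returns $f_{A_t}$. Every theorem available for training in round $t$ lies in $A_{t-1}\cup\partial^+A_{t-1}$, so $A_t$ is again a finite subtree.

**The trainer satisfies Assumption 2.** Suppose it receives $n$ samples from $D$. For $x\in\partial^+A_{t-1}$, let $\xi_x=\mathbf 1\{x\notin A_t\}$. The training error is $Z=\sum_xD(x)\xi_x$. For $U\subset\partial^+A_{t-1}$,
$$
\mathbb E\prod_{x\in U}\xi_x=(\epsilon')^{|U|}(1-D(U))^n\le\prod_{x\in U}\epsilon'e^{-nD(x)}.
$$
Expanding $e^{nZ}=\prod_x\big(1+(e^{nD(x)}-1)\xi_x\big)$ therefore gives
$$
\mathbb Ee^{nZ}\le\prod_x\big(1+\epsilon'(1-e^{-nD(x)})\big)\le e^{\epsilon'n}.
$$
So $\mathbb P(Z>\epsilon)\le e^{-\eta\epsilon n}$. This is at most $\delta$ when $n=n(\epsilon,\delta)$ and $\mathcal C(\mathcal F)=1/\eta$.

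**Growth.** Put $\Gamma=\epsilon'+(1-\epsilon')g\ge1$. The samples add at most $2n$ to $c(A_{t-1})$. By (B.1),
$$
\mathbb E\,c(A_t)\le\mathbb E\,c(A_{t-1})+2n+(1-\epsilon')\big((g-1)\mathbb E\,c(A_{t-1})+1\big)\le\Gamma\,\mathbb E\,c(A_{t-1})+3n.
$$
Since $c(A_{-1})=1$, we get $\mathbb E\,c(A_t)\le(1+3n(t+1))\Gamma^{t+1}$. The union of the knowledge sets is $A_t$, and $|A_t|\le c(A_t)$. ∎

### B.2 Proof of Proposition 5.2

Let the trainer return $f_{B(o,k)}$, where $k$ is the smallest integer such that at least a $1-\epsilon/2$ fraction of the samples have depth at most $k$.

By the Dvoretzky–Kiefer–Wolfowitz inequality [Mas90], the empirical distribution function of the depth is uniformly within $\epsilon/4$ of the true one, except with probability at most $2e^{-n\epsilon^2/8}$. This is at most $\delta$ for $\mathcal C(\mathcal F)=16$. Outside the exceptional event,
$$
D(\text{depth}\le k)\ge1-\epsilon,\qquad D(\text{depth}\ge k)\ge\epsilon/4. \tag{B.2}
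$$
The first inequality verifies Assumption 2.

In the algorithm of [CL26], $D_{t+1}$ is $D_tP$ conditioned on success rate at least $p/2$ under $f_t$. Here that means depth at most $k_t+1$, where $k_t$ is the radius chosen in round $t$.

The depth $H_t$ of the unconditioned walk from $o$ is a Markov chain with steps $\pm1$. Away from zero its drift is $(g-1)/(g+1)=1/\kappa$. It visits zero finitely often, so $H_t/t\to1/\kappa$ almost surely.

One step of this chain preserves stochastic order among laws supported on the same parity class. Conditioning on an upper bound makes a law stochastically smaller. By induction, the depth under $D_t$ is stochastically dominated by $H_t$.

Now (B.2) gives $\mathbb P(H_t\ge k_t)\ge\epsilon/4$, with $k_t$ held fixed. Hence $k_t\le t/\kappa+o(t)$, with a deterministic error term. Finally, $|B(o,k)|\le(k+1)g^k$. ∎

## C Proofs of the Extensions

### C.1 Proof of Theorem 5.3

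Neither (A.4) nor (A.5) used Assumption 5, so it suffices to bound $\|\nu_t\|_*$. Split $\nu_t$ according to whether $\sigma_t\ge m$.

The part with $\sigma_t\ge m$ is pointwise at most $\sum_{i=m}^{(t+1)^2}D_0P^i$. Its norm is at most $(t+1)^2\|D_0P^m\|_*$.

If $\sigma_t<m$, the index in Lemma A.5 satisfies $j<\sqrt m$. The segment in that lemma then has $i<m$ steps and exit count
$$
J\ge k':=((1-\epsilon)t-2-\sqrt m)_+.
$$
Set $\alpha=k'/m$ and $z=m/((m+1)\cosh\alpha)$. Then
$$
\mathbf 1\{J\ge k',\ i<m\}\le e^{\alpha(J-k')}z^{i-m},\qquad z^{-m}\le e^{1+m\alpha^2/2},\qquad1-z\|P\|\cosh\alpha\ge\frac1{m+1}.
$$
Use the union bound from Lemma A.6, and apply Theorem A.4 to each of the at most $t+1$ initial laws $D_0P^{j^2}$. This part of $\nu_t$ has norm at most
$$
2(t+1)(m+1)\,e^{1+m\alpha^2/2-\alpha k'}\|D_0\|_*\le6(t+1)^3e^{-k'^2/(2m)}\|D_0\|_*.
$$
Adding the two parts and applying (A.5) proves the first claim.

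For the second claim, take $m=\lfloor t^{2/(1+\beta)}\rfloor$. Then $\sqrt m=o(t)$, and both $m^\beta$ and $k'^2/m$ have order $t^{2\beta/(1+\beta)}$. ∎

### C.2 Proof of Proposition 5.4

Call $x$ *misjudged in round $s$* if $|\hat a_s(x)-\operatorname{succ}(x,f_s)|>p/8$. The seeds are drawn after $f_s$ is trained. So for each fixed $x$, Hoeffding's inequality bounds the probability of this event by $2e^{-qp^2/32}$.

Call a trajectory *bad* if one of $X_0,\dots,X_{(T+1)^2}$ is misjudged in a completed round $s\le T$. Given the whole training history, let $\zeta$ be the probability that an independent trajectory is bad. A union bound gives
$$
\mathbb E\zeta\le4(T+1)^3e^{-qp^2/32}.
$$
For a suitable $q$ of the stated order, Markov's inequality shows that
$$
\zeta\le\frac{1-\epsilon}{4(T+1)}
$$
with probability at least $1-\delta$. Assume this holds and that no training through round $T$ fails. The total failure probability is at most $(T+2)\delta$.

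Let $Y_s,S_s,\Omega_s$ now refer to the modified algorithm. On a trajectory that is not bad, $Y_s\in K^p(f_s)$ implies $Y_s\in\hat K_s$. Apply Lemma A.7 inductively to $(\hat R_s,\hat K_s)$. It shows that every round $t\le T$ is completed and that
$$
\mathbb P(\Omega_t)\ge\frac{1-t\zeta}{1+\epsilon t}\ge\frac3{4(t+1)}.
$$
This proves the claim about the number of trials.

For the growth bound, define
$$
K_s'=\{x:\operatorname{succ}(x,f_s)\ge3p/4\},\qquad R_s'=\hat R_s\cup\bigcup_{r<s}\{x:\operatorname{succ}(x,f_r)\ge p/4\}.
$$
By Assumption 3, this sequence is nested. Let $\nu_t'$ be the associated measure in Lemma A.6.

Along the first $(T+1)^2$ steps of a trajectory that is not bad, membership in $R_s'$ and in $\hat R_s$ coincide. Also, membership in $\hat K_s$ implies membership in $K_s'$. So the primed sequence gives such a trajectory the same last exits and at least the same scores. It follows that
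$$
\nu_t'(K^p(f_t))\ge(1-\epsilon)\mathbb P(\Omega_t)-\zeta\ge\frac{1-\epsilon}{2(t+1)}.
$$
Lemmas A.2 and A.6, applied to $\nu_t'$, give (4.3) with an extra factor of $1/4$. ∎
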